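# LOCAL MEDIAN ESTIMATOR FOR GENERALIZED LINEAR MODELS WITH MISCLASSIFIED BINARY RESPONSES

Claude

*Autonomous unpublished manuscript*

The binary responses of a generalized linear model are flipped with a probability that is at most $\varepsilon$ but depends arbitrarily on the regressors. In addition, a fraction $\kappa$ of the observations consists of gross errors. The target is the hyperplane on which the success probability equals $1/2$. We assume a known regular link, parameters with norm bounded above and below, $\varepsilon$ bounded away from $1/2$, and random regressors in $\mathbb R^d$ which have exponential tails and are nondegenerate near the hyperplane. The minimax rate is shown to be $\sqrt{d/n}+(\varepsilon d/n)^{1/3}+\kappa+\sqrt{\varepsilon\kappa}$, truncated at one. It is attained by a local median estimator based on statistically smoothed responses.

Three further results concern $\kappa=0$. The rate is attainable in linear time if $\varepsilon$ is below a constant or the regressors are nondegenerate near all hyperplanes through the origin. Adaptation to unknown $\varepsilon$ costs an unavoidable term $\ln\ln n$ and, for fixed $d$, is compatible with full efficiency in the clean model. For fixed $d$, a continuous regressor density and $n^{-1/2}\ll\varepsilon\ll1$, the exact minimax constant for confidence limits is found. In it a cubic norm takes the place of the Fisher information.

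*Keywords:* generalized linear models, binary responses, misclassification, statistical smoothing, median estimator, maximum score, minimax rate, adaptation, robustness

## 1. INTRODUCTION AND BASIC CONCEPTS

Consider $n$ independent copies $(x_i,Y_i)$ of a pair $(x,Y)$, where $Y\in\{0,1\}$ and the regressor $x\in\mathbb R^d$, $d\ge2$, has distribution $Q$. A generalized linear model (GLM) specifies $\Pr(Y=1\mid x)=\pi(x^T\beta)$. We take $\pi$ increasing with $\pi(0)=1/2$. In a model with an intercept this is only a normalization, so that the logistic, probit, log-log, complementary log-log, scobit and power logit models are all included. We write
$$F=2\pi-1,\qquad u=\beta/\|\beta\| ,$$
and use $\vee$, $\wedge$ for the maximum and minimum.

Hobza, Pardo and Vajda [11, 12] introduced the statistically smoothed responses $Z_i=Y_i+U_i$, where the $U_i$ are independent and uniform on $(0,1)$. If $Y_i\sim Be(p)$, then $Z_i$ has the median
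$$m(p)=1+\frac{p-1/2}{p\vee(1-p)} .$$
They fitted $m(\pi(x_i^T\beta))$ to $Z_i$ by the $L_1$-method, in the hope of carrying the robustness of the median over to binary data. In their simulations with flipped responses and large samples, this estimator is less biased than its competitors, but its bias does not disappear.

For continuous data the median has no bias under symmetric contamination, keeps the rate $n^{-1/2}$ there, and moves by only $O(\kappa)$ under a fraction $\kappa$ of gross errors. We ask how much of this is possible for binary responses. The counterpart of symmetric contamination is the flipping of responses,
$$\Pr(Y=1\mid x)=(1-e(x))\,\pi(x^T\beta)+e(x)\,(1-\pi(x^T\beta)),\qquad 0\le e(x)\le\varepsilon, \tag{1}$$
because for $\varepsilon<1/2$ it preserves the conditional median of $Y$. The function $e$ is unknown and merely measurable. The source (58) of [12] is the case of constant $e$.

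We denote by $\mathcal P(\varepsilon,\kappa)$ the class of distributions $(1-\kappa)P+\kappa G$, where $P$ satisfies (1) with $x\sim Q$ and $G$ is any distribution of $(x,Y)$. Thus $G$ may produce arbitrary leverage points. The parameter ranges over
$$\Theta=\{bw:\ w\in\mathcal U,\ 1/K\le b\le K\},$$
where $K\ge2$ and $\mathcal U$ is a set of unit vectors. Throughout, $0\le\varepsilon\le\bar\varepsilon$ for a fixed $\bar\varepsilon\in(0,1/2)$.

The length of $\beta$ is not identifiable in (1), see Remark 2.5. The natural target is the *median hyperplane* $\{x^Tu=0\}$, which is both the surface of median effective doses and the optimal classification boundary. We measure the error by
$$\operatorname{dist}(w,u)=\|w-u\|\wedge\|w+u\| .$$

Under the conditions (c1) on the link and (c2) on the regressors given in Section 2, we prove that the minimax rate over $\mathcal P(\varepsilon,\kappa)$ is
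$$r(n,d,\varepsilon,\kappa)=1\wedge\Big\{\sqrt{d/n}+(\varepsilon d/n)^{1/3}+\kappa+\sqrt{\varepsilon\kappa}\Big\}. \tag{2}$$
So the bias caused by flipping can be removed completely, but the other two properties of the median are lost, by exactly the two terms containing $\varepsilon$.

Sections 3 and 4 take $\kappa=0$. Section 3 gives a linear time algorithm, valid if $\varepsilon$ is small or $\mathcal U$ is the whole sphere, and treats unknown $\varepsilon$. Section 4 finds the exact constant and an optimal score for fixed $d$ and $n^{-1/2}\ll\varepsilon\ll1$, under a continuity condition on $Q$. Section 5 checks the conditions for particular models.

Two extreme cases have a long history. For constant $e$ the model is parametric, see Copas [8] and Hausman et al. [10]. If only the conditional median is specified, one obtains the model of Manski [20]. There the regular rate $n^{-1/2}$ is impossible (Chamberlain [4]) and the maximum score estimator has rate $n^{-1/3}$ (Kim and Pollard [16]; for growing $d$ see Mukherjee et al. [21]). The faster rates of Horowitz [13] and Liu et al. [18] need additional smoothness or structure, which an arbitrary $e(x)$ does not provide. Chen et al. [7] and Chandrasekaran et al. [5] study related perturbations of GLM's. They bound the classification error by that of a reference model and do not estimate the hyperplane. To our knowledge, neither the transition (2) between the two extremes nor the exact constant was known.

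Our estimator uses the signs of the residuals of [12],
$$R_i(\theta)=\operatorname{sign}\big(Z_i-m(\pi(x_i^T\theta))\big),\qquad \operatorname{sign}(0)=1,$$
but only near the fitted hyperplane. For $\theta=bw\in\Theta$ and a bandwidth $0<h\le1$ put
$$T_h(\theta)=\sup_{v\in\mathbb R^d}\frac1{nh}\sum_{i=1}^n I(|x_i^Tw|\le h)\,R_i(\theta)\operatorname{sign}(x_i^Tv). \tag{3}$$
Let $r_h=\sqrt{d/(nh)}$. Let $\Theta_h$ consist of the vectors $bw$ with $w$ in a maximal $r_h$-separated subset of $\mathcal U$ and $b$ in a maximal $(r_h/h)$-separated subset of $[1/K,K]$. The *local median estimator* is
$$\widehat\beta_h=\arg\min_{\theta\in\Theta_h}T_h(\theta),\qquad \widehat u_h=\widehat\beta_h/\|\widehat\beta_h\| . \tag{4}$$
Criterion (3) is a localized form of the regression depth of Rousseeuw and Hubert [22]. The use of a net follows the method of Le Cam and Birgé, see [2].

## 2. MINIMAX THEORY

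We use two conditions. In the first, $\mathrm{KL}$ is the Kullback–Leibler divergence.

**(c1)** The function $\pi$ is continuously differentiable, $\pi(0)=1/2$, and for all $t,s\in\mathbb R$
$$0<(1+|t|)\,\pi'(t)\le K,\qquad \mathrm{KL}\big(Be(\pi(t))\,\|\,Be(\pi(t+s))\big)\le Ks^2e^{K|s|}.$$

**(c2)** The set $\mathcal U$ contains a spherical cap of radius $1/K$. Let $\mathcal U^+$ be the set of unit vectors within distance $1/K$ of $\mathcal U$. For all $w\in\mathcal U^+$ and all unit vectors $v$,
$$E\big[I(|x^Tw|\le h)\,e^{|x^Tv|/K}\big]\le K(h\wedge1)\qquad\text{if } h>0, \tag{5}$$
$$\Pr\big(|x^Tw|\le h,\ |x^Tv|\ge1/K\big)\ge h/K\qquad\text{if } 0<h\le1,\ v\perp w. \tag{6}$$

In Sections 2 and 3 the letters $c,C$ denote positive constants depending only on $\pi$, $K$ and $\bar\varepsilon$. The estimators may use $\pi,K,\bar\varepsilon,\mathcal U$, but not $Q$.

Besides Bernstein's inequality we need three standard facts, see [3].

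- If $S=\sup_f|\sum_{i\le n}(f(\xi_i)-Ef)|$ for i.i.d. $\xi_i$ and functions with $|f|\le1$, $Ef^2\le\sigma^2$, then $S\le2ES+C(\sigma\sqrt{n\lambda}+\lambda)$ with probability at least $1-e^{-\lambda}$ (Talagrand's inequality).
- The Rademacher sum over $N$ fixed points, indexed by the halfspaces of $\mathbb R^d$, has expected supremum at most $C\sqrt{dN}$.
- If $A_1,\dots,A_J$ are disjoint events, $J\ge16$, and $\mathrm{KL}(P_j\|P_0)\le(\ln J)/4$ for all $j$, then $P_j(A_j)\le1/2$ for some $j$ (Fano's lemma).

If $Y\sim Be(p)$, then $E\operatorname{sign}(Y+U-m(p'))=(p-p')/(p'\vee(1-p'))$. Hence, under (1),
$$E[R(\theta)\mid x]=\frac{(1-2e(x))\big(F(x^T\beta)-F(x^T\theta)\big)-2e(x)F(x^T\theta)}{1+|F(x^T\theta)|}. \tag{7}$$
The coefficient of $F(x^T\beta)-F(x^T\theta)$ lies in $[c,1]$. The remaining term is at most $C\varepsilon h$ in absolute value when $\theta=bw$, $0\le b\le K$ and $|x^Tw|\le h$. This is the reason for localizing.

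For $\theta=bw$ write
$$\beta-\theta=\gamma v+aw,\qquad D_h(\theta)=\gamma+h|a|, \tag{8}$$
where $\gamma\ge0$ and $v\perp w$ is a unit vector. If $\beta\in\Theta$, then $\operatorname{dist}(w,u)\le\sqrt2K\,D_h(\theta)$.

**Lemma 2.1.** Assume (c1), (c2). Let $w\in\mathcal U^+$, $0\le b\le K$, $\|\beta\|\le K$, $0<h\le1$ and $D=D_h(\theta)$. Then
$$E\big[I(|x^Tw|\le h)\,|x^T(\beta-\theta)|\big]\le ChD,$$
$$\Pr\Big(|x^Tw|\le h,\ \ |x^T(\beta-\theta)|\wedge|F(x^T\beta)-F(x^T\theta)|\ge cD\Big)\ge ch .$$

*Proof.* The first bound follows from (5) and (8).

Put $L=K\ln(4K^2)$. By (6), the band $|x^Tw|\le h$ has probability at least $h/K$. By (5), its parts where $|x^Tw|\le h/(4K^2)$ and where $|x^Tv|>L$ have probability at most $h/(4K)$ each.

If $h|a|\ge8K^2L\gamma$, then $|x^T(\beta-\theta)|\ge h|a|/(8K^2)\ge cD$ on the rest of the band. Otherwise we apply (6) with the bandwidth $h/(16K^3L)$. On the resulting event, $|x^T(\beta-\theta)|\ge\gamma/(2K)\ge cD$.

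In both cases $|x^T\theta|\le K$ and $D\le4K$. Since $F$ is increasing and $F'$ is bounded away from zero on compact sets, the bound for the difference of $F$ follows. □

**Theorem 2.2.** Assume (c1), (c2). Let $0<h\le1$ and $\lambda\ge1$. Under every distribution in $\mathcal P(\varepsilon,\kappa)$, with probability at least $1-e^{-\lambda}$,
$$\operatorname{dist}(\widehat u_h,u)+D_h(\widehat\beta_h)\le C\Big(\varepsilon h+\frac\kappa h+\sqrt{\frac{d+\lambda}{nh}}\Big). \tag{9}$$
In particular, $\operatorname{dist}(\widehat u_h,u)\le C\,r(n,d+\lambda,\varepsilon,\kappa)$ with this probability for
$$h=1\wedge\Big\{\Big(\frac{d+\lambda}{n\varepsilon^2}\Big)^{1/3}\vee\sqrt{\kappa/\varepsilon}\Big\}\qquad(h=1\text{ if }\varepsilon=0).$$

*Proof.* Put $s=\sqrt{(d+\lambda)/(nh)}$. We may suppose $s\le1$, since the left side of (9) is bounded. Consider first a sample without gross errors.

The net contains a point $\bar\theta$ with $D_h(\bar\theta)\le Cr_h\le Cs$. By (7) and Lemma 2.1, each average in (3) at $\bar\theta$ has expectation at most $C(s+\varepsilon h)$. The band of $\bar\theta$ is fixed and contains on average at most $Knh$ observations. Symmetrization and the bound for halfspaces show that the expected supremum of the centered averages is at most $Cr_h$. Talagrand's inequality gives
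$$T_h(\bar\theta)\le C(s+\varepsilon h) \tag{10}$$
with probability at least $1-e^{-\lambda}/3$.

For any $\theta\in\Theta_h$, take the vector $\beta-\theta$ for $v$ in (3). By (7) and Lemma 2.1 this average has expectation at least $2c_1D_h(\theta)-C\varepsilon h$, for a constant $c_1>0$. Its summands are bounded by one and have second moment at most $Kh$. Since $D_h\le4K$, Bernstein's inequality shows that
$$T_h(\theta)\ge c_1D_h(\theta)-C\varepsilon h \tag{11}$$
except with probability $\exp(-cnhD_h(\theta)^2)$.

We count the net points with $D_h(\theta)\le y$, for $y\ge r_h$. Their directions $w$ lie within $\sqrt2Ky$ of $\pm u$. Given $w$, the length $b$ lies within $y/h$ of $\beta^Tw$. So there are at most $(Cy/r_h)^{d+1}$ such points. Moreover $(s/r_h)^{d+1}=(1+\lambda/d)^{(d+1)/2}\le e^\lambda$. Summing over dyadic ranges of $D_h$, the probability that (11) fails for some net point with $D_h(\theta)>C_1s$ is at most
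$$\sum_{j\ge1}e^\lambda(C2^jC_1)^{d+1}\exp\big(-c4^jC_1^2(d+\lambda)\big)\le e^{-\lambda}/3,$$
if the constant $C_1$ is large enough.

A sample with gross errors arises by replacing each observation independently with probability $\kappa$. With probability at least $1-e^{-\lambda}/3$ there are at most $2\kappa n+C\lambda$ replacements. They change every $T_h(\theta)$ by at most $C(\kappa/h+s^2)$. Now (9) follows from (10), (11) and $T_h(\widehat\beta_h)\le T_h(\bar\theta)$.

If the stated bandwidth is less than one, then $\varepsilon h$ is the largest term in (9), and it equals $(\varepsilon(d+\lambda)/n)^{1/3}\vee\sqrt{\varepsilon\kappa}$. If it equals one, then $\varepsilon\le\sqrt{(d+\lambda)/n}\vee\kappa$. This gives the last assertion. □

The lower bounds rest on the fact that flips can hide a rotation of the hyperplane everywhere except in a thin wedge. Let $u_0$ be the center of the cap in (c2), and let $P_0$ be the clean GLM with $\beta=u_0$. We write $\mathrm{TV}$ for the total variation distance.

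**Lemma 2.3.** Assume (c1), (c2). For every unit vector $u$ with $\delta=\|u-u_0\|\le1/(8K^2)$ there is $P_{u,\varepsilon}\in\mathcal P(\varepsilon,0)$, with a parameter of direction $u$, such that
$$\mathrm{KL}(P_{u,\varepsilon}\|P_0)\le C\delta^2\Big(1\wedge\frac\delta\varepsilon\Big),\qquad \mathrm{TV}(P_{u,\varepsilon},P_0)\le C\delta\Big(1\wedge\frac\delta\varepsilon\Big).$$
For $\varepsilon=0$ the minimum is read as one.

*Proof.* Let $\zeta=c_2\varepsilon$ for a small constant $c_2\le1$, and take $\beta=(1+2\zeta)u$. Put $t=x^Tu_0$ and define the wedge
$$\mathcal W=\{x:\ |x^T(u-u_0)|>\zeta|t|\}.$$
Outside $\mathcal W$ we have $x^T\beta=\rho t$ with $1\le\rho\le1+4\zeta$. By (c1),
$$0\le|F(\rho t)|-|F(t)|\le C\zeta(|t|\wedge1)\le C\zeta|F(t)| .$$
If $c_2$ is small, there is therefore $e(x)\in[0,\varepsilon]$ with $(1-2e(x))F(x^T\beta)=F(t)$. We use this $e(x)$ outside $\mathcal W$ and $e(x)=0$ on $\mathcal W$.

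The resulting distribution agrees with $P_0$ outside $\mathcal W$. For $\delta=0$ the proof is finished. For $\delta>0$ put $V=|x^T(u-u_0)|/\delta$. On $\mathcal W$ we have $|x^T\beta-t|\le4\delta V$. By (5),
$$\Pr(x\in\mathcal W,\ j-1\le V<j)\le K\Big(1\wedge\frac{j\delta}\zeta\Big)e^{-(j-1)/K}.$$
Since $4K\delta\le1/(2K)$, summation over $j\ge1$ yields
$$E\big[V^ke^{4K\delta V}I(x\in\mathcal W)\big]\le C(1\wedge\delta/\varepsilon),\qquad k=1,2.$$
Both assertions now follow from (c1). □

**Theorem 2.4.** Assume (c1), (c2). For every estimator $\widehat u$, even one that is randomized and uses $Q$, $\varepsilon$ and $\kappa$, there is a distribution in $\mathcal P(\varepsilon,\kappa)$ under which
$$\Pr\big(\operatorname{dist}(\widehat u,u)\ge c\,r(n,d,\varepsilon,\kappa)\big)\ge1/2 .$$

*Proof.* First take $\delta=c_3\big[1\wedge\{\sqrt{d/n}\vee(\varepsilon d/n)^{1/3}\}\big]$. By comparison of volumes, the ball of radius $\delta/2$ in $u_0^\perp$ contains $16^{d-1}$ points with mutual distances at least $\delta/32$. The map $y\mapsto y+\sqrt{1-\|y\|^2}\,u_0$ lifts them to unit vectors $u_j$ within $\delta$ of $u_0$ and does not decrease distances. For small $c_3$, Lemma 2.3 gives $n\,\mathrm{KL}(P_{u_j,\varepsilon}\|P_0)\le(d-1)\ln2$. Fano's lemma, applied to the events $\operatorname{dist}(\widehat u,u_j)<\delta/64$, gives the first two terms of (2).

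Next take $\delta=c_3(\kappa\vee\sqrt{\varepsilon\kappa})$ and a unit vector $u$ with $\|u-u_0\|=\delta$. Then $\mathrm{TV}(P_{u,\varepsilon},P_0)\le\kappa$, so the measure $(1-\kappa)(P_0\vee P_{u,\varepsilon})$ has mass at most one. Any probability measure that is at least as large is a $\kappa$-contamination of both $P_0$ and $P_{u,\varepsilon}$, as in the argument of Chen, Gao and Ren [6]. Under it, $\widehat u$ misses one of $u_0,u$ by $\delta/2$ with probability at least $1/2$. □

**Remark 2.5.** For $\delta=0$ and $\varepsilon>0$, Lemma 2.3 represents $P_0$ with a longer parameter, so $\|\beta\|$ is not identifiable. For fixed $\varepsilon>0$ and $\delta\to0$, it shows that a functional which returns the true hyperplane on all of $\mathcal P(\varepsilon,0)$ moves by $\delta$ within total variation distance $O(\delta^2)$ of $P_0$. Hence no functional that is Lipschitz in total variation at $P_0$ can be free of bias under (1).

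## 3. COMPUTATION, ADAPTATION AND EFFICIENCY

In this section $\kappa=0$.

### 3.1. A linear time algorithm

The size of the net in (4) can be exponential in $d$. We now replace the minimization by gradient steps with the same residual signs. The first phase is a variant of the algorithm of Kakade et al. [15]. The second uses steps restricted to a band, an idea from the learning of noisy halfspaces, see Awasthi et al. [1] and Zhang and Li [24].

**Theorem 3.1.** Assume (c1), (c2). There is a constant $\varepsilon_0>0$ with the following property. Suppose that (i) $\varepsilon\le\varepsilon_0$, or (ii) $\mathcal U$ is the whole unit sphere. Then for every $0<h\le1$ and $\lambda\ge1$ there is an estimator $\widetilde u_h$, computed with $O(nd)$ arithmetic operations and at most $n$ evaluations of $\pi$, such that under every distribution in $\mathcal P(\varepsilon,0)$
$$\operatorname{dist}(\widetilde u_h,u)\le C\Big(\varepsilon h+\sqrt{\frac{d+\lambda}{nh}}\Big) \tag{12}$$
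with probability at least $1-e^{-\lambda}$. The estimator does not use the value of $\varepsilon$.

*Proof.* Replacing $h$ by $h\wedge h_0$, for a small constant $h_0$, changes only $C$. So let $h\le h_0$. We may also suppose that $s=\sqrt{(d+\lambda)/(nh)}$ is below a small constant, since otherwise (12) is trivial. Put $s'=\sqrt{(d+\lambda)/n}\le s$. The two phases use separate halves of the sample, and every step uses a fresh batch.

For a batch of size $N$ and $\theta=bw$ define
$$G^\circ(\theta)=\frac1N\sum R_i(\theta)x_i,\qquad G(\theta)=\frac1{Nh}\sum I(|x_i^Tw|\le h)\,R_i(\theta)\,(x_i-ww^Tx_i).$$
Apply Bernstein's inequality, with the moment bounds implied by (5), on a $1/2$-net of the sphere. For $w\in\mathcal U^+$ and $d+\mu\le Nh$ this gives
$$\|G-EG\|\le C\sqrt{(d+\mu)/(Nh)} \tag{13}$$
with probability at least $1-e^{-\mu}$. The same holds for $G^\circ$ and any $\theta$, with $h$ replaced by one.

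*First phase.* Start at $\theta=0$. In each step, replace $\theta$ by the projection $\theta'$ of $\theta+\tau G^\circ(\theta)$ on the ball of radius $K$.

Put $\Delta=\beta-\theta$. By (7), $EG^\circ$ differs by at most $C\varepsilon$ from the vector $g$ contributed by the first term of (7), and $\|g\|\le C\|\Delta\|$. Lemma 2.1, with $h=1$ and the roles of $\beta$ and $\theta$ exchanged, gives $g^T\Delta\ge c\|\Delta\|^2$. Thus for a small constant step $\tau$ there is a constant $q\in(0,1)$ with
$$\|\beta-\theta'\|\le q\|\beta-\theta\|+\tau\big(C\varepsilon+\|G^\circ-EG^\circ\|\big). \tag{14}$$

We make $J=\lceil\ln s'/\ln q\rceil$ steps and number them $k=0,\dots,J-1$ backwards from the last one. Step $k$ uses $\lfloor n(1-q)q^k/2\rfloor$ observations, and we apply (13) to it with $\mu=\lambda+k+3$. Its random error is then at most
$$Cs'q^{-k/2}\sqrt{k+1}\le C\sqrt{s'\ln(1/s')}. \tag{15}$$
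The right side is small, which also verifies the condition for (13). Since $\sum_kq^{k/2}\sqrt{k+1}<\infty$, iteration of (14) produces $\widetilde\theta$ with $\|\widetilde\theta-\beta\|\le C(\varepsilon+s')$. Let $b$ be the point of $[1/K,K]$ nearest to $\|\widetilde\theta\|$.

*Starting direction.* In case (i) take $w=\widetilde\theta/\|\widetilde\theta\|$. For small $\varepsilon_0$ it lies within $\rho=1/K$ of $u$.

In case (ii) take the direction of $\sum(2Y_i-1)x_i$ over the first half of the sample. We have $E[(2Y-1)x^Tu]=E[(1-2e(x))F(x^T\beta)x^Tu]\ge c$. Hence $w^Tu>0$ except with probability $e^{-cn}\le e^{-\lambda-3}$, and then $w$ lies within $\rho=\sqrt2$ of $u$.

*Second phase.* In each step, replace $w$ by the direction $w'$ of $w+\tau G(bw)$.

Suppose $\|w-u\|\le\rho$. Then $w\in\mathcal U^+$ and $u=w\cos\varphi+v\sin\varphi$ with $0\le\varphi\le\pi/2$. In (8) we have $\gamma=\|\beta\|\sin\varphi$ and $|a|\le C(\varepsilon+s'+\sin^2\varphi)$. Write
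$$F(x^T\beta)-F(x^T\theta)=f(x)\,(\gamma\,x^Tv+a\,x^Tw),$$
where $0\le f\le2K$ is a mean value of $F'$. The part of the band where $1/K\le|x^Tv|\le K\ln(4K^2)$ has probability at least $h/(2K)$, and $f\ge c$ there.

So the term with $\gamma$ contributes to $EG$ a vector $g\perp w$ satisfying
$$g^Tv\ge c\sin\varphi,\qquad \|g\|\le C\sin\varphi .$$
The other terms of (7) contribute at most $Ch(\varepsilon+s'+\sin^2\varphi)$ in norm. For small $h_0$, the part of size $Ch\sin^2\varphi$ can be included in $g$. As $\sin^2\varphi\ge\|u-w\|^2/2$, we obtain $\|u-w-\tau g\|\le q\|u-w\|$, where $\tau$ and $q$ can be chosen common to both phases.

Because $G\perp w$, the normalization is the projection on the unit ball. Therefore
$$\|u-w'\|\le q\|u-w\|+\tau\big(Ch(\varepsilon+s')+\|G-EG\|\big). \tag{16}$$
We use the schedule of the first phase with $s$ in place of $s'$. By (15), the second term of (16) is at most $(1-q)/K$ when $h_0$ and $s$ are small. Thus all iterates remain within $\rho$ of $u$, and iteration of (16) gives (12).

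The exceptional probabilities sum to less than $e^{-\lambda}$. Each observation requires $O(d)$ operations. □

### 3.2. Unknown flipping rate

We now select the bandwidth by the method of Lepski [17], and add to the candidates an arbitrary reference estimator $\widehat u^{(-1)}$. It may be the direction of the maximum likelihood estimator, or of the median estimator of [12].

Let $n\ge16$ and $\lambda\ge1$. For $0\le j\le\lceil\log_2n\rceil$ put
$$h_j=2^{-j},\qquad\lambda_j=\lambda+2\ln(j+2),\qquad s_j=\sqrt{(d+\lambda_j)/(nh_j)} .$$
Let $\widehat u^{(j)}=\widehat u_{h_j}$, and let $C_*$ be a constant valid in both (9) and (12). Define $\widehat u^*=\widehat u^{(\hat\jmath)}$, where $\hat\jmath$ is the smallest $j\ge-1$ such that
$$\operatorname{dist}(\widehat u^{(j)},\widehat u^{(k)})\le4C_*s_k\qquad\text{for all }k>j. \tag{17}$$

**Theorem 3.2.** Assume (c1), (c2).

(a) For every $\varepsilon\le\bar\varepsilon$ and every distribution in $\mathcal P(\varepsilon,0)$, with probability at least $1-e^{-\lambda}$,
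$$\operatorname{dist}(\widehat u^*,u)\le C\sqrt{\frac{d+\lambda}n}+C\Big(\frac{\varepsilon\,(d+\lambda+\ln\ln n)}n\Big)^{1/3}.$$

(b) Fix $d$ and a clean GLM, and let $\lambda=\lambda(n)\to\infty$. If the reference estimator is $\sqrt n$-consistent, then $\Pr(\widehat u^*=\widehat u^{(-1)})\to1$.

(c) For $n\ge C$ and any estimator $\widehat u$ that does not use $\varepsilon$, there are $\varepsilon\in[n^{-1/4},\bar\varepsilon]$ and a distribution in $\mathcal P(\varepsilon,0)$ under which
$$\Pr\Big(\operatorname{dist}(\widehat u,u)\ge c\,(\varepsilon\ln\ln n/n)^{1/3}\Big)\ge1/2 .$$

In the cases (i) and (ii) of Theorem 3.1, assertions (a) and (b) also hold with $\widetilde u_{h_j}$, computed for $\lambda_j$, in place of $\widehat u_{h_j}$. The cost is then $O(nd\ln n)$ operations in addition to that of the reference estimator.

*Proof.* With probability at least $1-e^{-\lambda}$ we have $\operatorname{dist}(\widehat u^{(j)},u)\le C_*(\varepsilon h_j+s_j)$ for all $j\ge0$. For (a) and (b) we work on this event.

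Let $j^*$ be the first $j\ge0$ with $\varepsilon h_j\le s_j$. It exists because the last $s_j$ exceeds one. As $h_j$ decreases and $s_j$ increases, $j^*$ satisfies (17). Hence $\hat\jmath\le j^*$ and $\operatorname{dist}(\widehat u^*,u)\le6C_*s_{j^*}$. If $j^*=0$, this gives (a). Otherwise put $j=j^*-1$. Then $s_{j^*}\le Cs_j$ and $s_j^3<\varepsilon h_js_j^2=\varepsilon(d+\lambda_j)/n$, which again gives (a).

If $\varepsilon=0$ and $\operatorname{dist}(\widehat u^{(-1)},u)\le3C_*s_0$, then (17) holds for $j=-1$. Since $\sqrt n\,s_0\to\infty$, this proves (b).

For (c) put $J=\lfloor\log_{64}(\bar\varepsilon n^{1/4})\rfloor$. For $1\le j\le J$ let
$$\varepsilon_j=\bar\varepsilon\,64^{-j},\qquad \delta_j=c_4(\varepsilon_j\ln J/n)^{1/3},$$
and choose unit vectors with $\|u_j-u_0\|=\delta_j$. Since $\delta_{j+1}=\delta_j/4$, the events $\operatorname{dist}(\widehat u,u_j)<\delta_j/2$ are disjoint. By Lemma 2.3, $n\,\mathrm{KL}(P_{u_j,\varepsilon_j}\|P_0)\le(\ln J)/4$ for small $c_4$. Fano's lemma completes the proof. □

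Thus adaptation costs only a constant factor when $d\ge\ln\ln n$, while for fixed $d$ the iterated logarithm is unavoidable. For fixed $d$, take $\lambda=\ln\ln n$ and an efficient reference estimator. Then $\widehat u^*$ is efficient in the clean GLM, and its error is $O_P((\varepsilon\ln\ln n/n)^{1/3})$ uniformly over $\mathcal P(\varepsilon,0)$ for every fixed $\varepsilon\in(0,\bar\varepsilon]$.

## 4. EXACT ASYMPTOTIC THEORY

In this section $d$ and $Q$ are fixed, constants may depend on them, $\kappa=0$, and
$$\varepsilon=\varepsilon_n\to0,\qquad n\varepsilon_n^2\to\infty, \tag{18}$$
with $\varepsilon_n$ known. Fix $\beta_0=b_0u_0\in\Theta$, where $u_0$ is now any interior point of $\mathcal U$ relative to the sphere. We add one condition.

**(c3)** There is a finite measure $Q_0$ on the hyperplane $u_0^\perp$ such that, for unit vectors $w\to u_0$ and $h\to0$,
$$h^{-1}E\,f(x^Tw/h,\ x)\to\iint f(t,x)\,dt\,dQ_0(x) \tag{19}$$
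for all continuous $f$ with compact support.

If $x$, or its part other than the intercept, has a continuous density, then (c3) follows by a change of variables. In this case $Q_0$ is the conditional distribution of $x$ given $x^Tu_0=0$, multiplied by the density of $x^Tu_0$ at zero.

From (5) we have
$$\Pr\big(|x^Tw|\wedge1\le Chj,\ \|x\|\ge j-1\big)\le C'hj\,e^{-cj}. \tag{20}$$
Hence (19) extends to almost everywhere continuous $f$ which are bounded by a polynomial in $\|x\|$ and vanish for $|t|>C(1+\|x\|)$. By (5) and (6),
$$\|v\|_3=\Big(\int|x^Tv|^3\,dQ_0\Big)^{1/3}$$
is a norm on $u_0^\perp$. Its dual norm is $\|\ell\|_*=\max\{\ell^Tv:\ v\perp u_0,\ \|v\|_3\le1\}$.

We estimate $g(u)$, where $g$ is continuously differentiable near $u_0$ on the sphere, with tangential gradient $\ell\ne0$ at $u_0$. As in Huber [14], we control the probabilities of overshooting and undershooting. Let $0<\alpha<1/2$, let $z=\Phi^{-1}(1-\alpha)$ be the standard normal quantile, and put
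$$r_n=\|\ell\|_*\Big(\frac{3\,\varepsilon_nz^2}{8\,n\,\pi'(0)^2\|\beta_0\|^2}\Big)^{1/3}. \tag{21}$$
We say that $\widehat g$ has *accuracy* $\rho_n$ if
$$\limsup_{n\to\infty}\Pr\big(\pm(\widehat g-g(u))>\rho_n\big)\le\alpha$$
for both signs and for every sequence of distributions in $\mathcal P(\varepsilon_n,0)$ whose parameters tend to $\beta_0$.

**Theorem 4.1.** Assume (c1)–(c3) and (18), and let $0<\eta<1$. There is an estimator, using neither $\beta_0$ nor $Q$, with accuracy $(1+\eta)r_n$. No estimator has accuracy $(1-\eta)r_n$.

The proof matches a linear score with a least favorable pair, following the principle of Sacks and Ylvisaker [23] and Donoho [9].

*Proof.* Let $v$ be the unique minimizer of $\|v\|_3^3/3-\ell^Tv$ on $u_0^\perp$, and put $N=\|v\|_3^3$. The first order condition and Hölder's inequality give
$$\int|x^Tv|\,(x^Tv)\,x\,dQ_0=\ell,\qquad \ell^Tv=N,\qquad\|\ell\|_*=N^{2/3}.$$
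Define the score
$$\psi(t,x)=\operatorname{sign}(x^Tv)\,\big(|x^Tv|-|t|\big)_+ . \tag{22}$$
Integrating with respect to $dt\,dQ_0$, we find
$$\iint\psi\,x=\ell,\qquad\iint\psi\,t=0,\qquad\iint|\psi\,t|=\frac N3,\qquad\iint\psi^2=\frac{2N}3 . \tag{23}$$
Put $\sigma=2\pi'(0)b_0$ and define $h$ by $h^3=3z^2/(2n\sigma^2\varepsilon^2N)$. Then $h\to0$, $nh\to\infty$, and
$$\varepsilon hN=r_n,\qquad z\Big(\frac{2N}{3nh\sigma^2}\Big)^{1/2}=\frac23\,r_n . \tag{24}$$

*Construction of the estimator.* Reserve two subsamples of size $\lfloor\eta n/8\rfloor$. From the first, compute the estimator (4) with bandwidth $(n\varepsilon^2)^{-1/3}$ and call it $\theta=bw$. Write
$$\beta-\theta=\|\beta\|\,\delta+aw,\qquad \delta=u-ww^Tu .$$
By Theorem 2.2, $\delta=O_P(\varepsilon h)$ and $a=O_P(\varepsilon)$. The latter relation forces $w^Tu>0$ with probability tending to one. Hence $b\to b_0$ in probability, $w-u=O_P(\varepsilon h)$, and
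$$g(u)-g(w)=\ell^T\delta+o_P(\varepsilon h). \tag{25}$$

Let $\widehat\ell$ be the tangential gradient of $g$ at $w$. Let $\widehat Q_0$ be the empirical distribution of the regressors in the second subsample, restricted to $|x^Tw|\le n^{-1/2}$ and multiplied by $n^{1/2}/2$. Let $\widehat v$ minimize
$$\tfrac13\int|x^Ty|^3\,d\widehat Q_0+(w^Ty)^2-\widehat\ell^{\,T}y,\qquad y\in\mathbb R^d.$$
By (19) and Chebyshev's inequality, these convex functions converge pointwise in probability to a function whose unique minimizer is $v$. Hence $\widehat v\to v$ in probability.

Put $\widehat\sigma=2\pi'(0)b$ and $\widehat N=\widehat\ell^{\,T}\widehat v$, and define $\widehat h$ and $\widehat\psi$ by substituting these estimates. From the remaining $n'$ observations compute
$$\widehat g=g(w)+\frac1{n'\widehat h\,\widehat\sigma}\sum_i\widehat\psi(x_i^Tw/\widehat h,\ x_i)\,R_i(\theta). \tag{26}$$
On the event of vanishing probability where these quantities are undefined, put $\widehat g=0$.

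*Its accuracy.* Condition on the two subsamples. It suffices to treat their outcomes as deterministic sequences satisfying the above relations. Let $t=x^Tw/\widehat h$. By (7),
$$\widehat\sigma^{-1}E[R(\theta)\mid x]=x^T\delta+\Big(\frac ab-\varepsilon\Big)ht+(\varepsilon-2e(x))\,ht+o(\varepsilon h)$$
uniformly for bounded $(t,x)$. The left side is everywhere at most $C\varepsilon h(\|x\|+|t|)$ in absolute value, so by (20) large values of $\|x\|$ are negligible.

We insert this expansion in (26) and use (19) and (23). The first term contributes $\ell^T\delta+o(\varepsilon h)$ and the second $o(\varepsilon h)$. Since $|\varepsilon-2e(x)|\le\varepsilon$, the third contributes at most $\varepsilon hN/3+o(\varepsilon h)$ in absolute value. By (25), the bias of $\widehat g$ is at most $(1/3+o(1))r_n$.

The variance of $\widehat g$ is $(1+o(1))\,2N/(3n'h\sigma^2)$. The Lyapunov ratio is $O((nh)^{-1/2})$, so the centered and standardized estimator is asymptotically normal. By (24), the bias plus $z$ standard deviations is at most
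$$\big(\tfrac13+\tfrac23(1-\eta/4)^{-1/2}+o(1)\big)r_n<(1+\eta)r_n .$$
This proves the first assertion.

*Lower bound.* Let $u_\pm$ be the directions of $u_0\pm\varepsilon hv$, and put $\beta_\pm=b_0u_\pm$. Then $g(u_+)-g(u_-)=(2+o(1))r_n$.

Put $y_\pm=F(x^T\beta_\pm)$. Under $\beta_\pm$, model (1) allows $E[2Y-1\mid x]$ to be any point between $(1-2\varepsilon)y_\pm$ and $y_\pm$. Choose a closest pair $M_\pm(x)$ from these two intervals, taking the midpoint of the intersection for both if they meet. This defines $P_\pm\in\mathcal P(\varepsilon,0)$.

The intervals are disjoint only if $|y_+-y_-|>2\varepsilon(|y_+|\vee|y_-|)$, and this implies $|x^Tu_0|\wedge1\le Ch\|x\|$. In that case $M_\pm$ lie between $y_-$ and $y_+$. The gap between the intervals equals $|y_+-y_-|-2\varepsilon(|y_+|\vee|y_-|)$ if $y_\pm$ have the same sign, and $(1-2\varepsilon)|y_+-y_-|$ otherwise. With $t=x^Tu_0/h$, opposite signs require $|t|\le\varepsilon|x^Tv|$. Hence, uniformly for bounded $(t,x)$,
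$$|M_+-M_-|=2\sigma\varepsilon h\,\big(|\psi(t,x)|+o(1)\big),\qquad M_\pm=o(1). \tag{27}$$

Choose $L$ with $Q_0(\|x\|=L)=0$. Let $P_+^L$ agree with $P_+$ for $\|x\|\le L$ and with $P_-$ elsewhere. By (c1) and (20), the squared Hellinger distance between $P_+$ and $P_+^L$ is at most $C\varepsilon^2h^3e^{-cL}\le Ce^{-cL}/n$. So their $n$-fold products are within $Ce^{-cL/2}$ in total variation.

The likelihood ratio $dP_+^L/dP_-$ tends uniformly to one. By (19), (23) and (27), $n\chi^2(P_+^L\|P_-)$ converges to a limit $4z_L^2$, where
$$4z_L^2\le4n\sigma^2\varepsilon^2h^3\cdot\frac{2N}3=4z^2 .$$
The log-likelihood ratio of the sample is therefore asymptotically $N(-2z_L^2,4z_L^2)$ under $P_-$. The least sum of the two error probabilities in testing $P_+^L$ against $P_-$ tends to $2\Phi(-z_L)$. Letting $L\to\infty$, we see that for every test between $P_+$ and $P_-$ the sum has lower limit at least $2\Phi(-z)$.

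Finally, repeat this construction with $z$ replaced by $z'\in(0,z)$ such that $(z'/z)^{2/3}>1-\eta$. If $\widehat g$ had accuracy $(1-\eta)r_n$, comparing it with the midpoint of $g(u_+)$ and $g(u_-)$ would give a test whose sum of errors has upper limit at most $2\alpha<2\Phi(-z')$. This is a contradiction. □

The estimator (26) also yields the interval $\widehat g\pm(1+\eta)\varepsilon\widehat h\widehat N$. By the strict inequality in the proof, its asymptotic coverage is at least $1-2\alpha$ along all the sequences considered, whatever the flipping functions.

## 5. APPLICATION TO SOME GENERALIZED LINEAR MODELS

### 5.1. Link functions

The six models treated in [12] satisfy (c1) after a shift of the argument and, if necessary, a change of its sign. The bound on $\pi'$ holds because $\pi'$ decays at least exponentially.

As a function of $s$, the divergence in (c1) vanishes at zero together with its first derivative. Its second derivative is
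$$-\pi(t)\,(\ln\pi)''(t+s)-(1-\pi(t))\,(\ln(1-\pi))''(t+s).$$
This is bounded in the logistic, probit, scobit and power logit models. In the complementary log-log model, before the shift, the first term is bounded and the second equals $e^t\exp(-e^t)\,e^s\le e^{|s|}$. The log-log model follows by symmetry.

The link enters (21) only through its slope at the median.

| Model | $\pi'(0)$ after normalization |
|---|---|
| Logistic | $1/4$ |
| Probit | $\Phi'(0)$ |
| Log-log, complementary log-log | $(\ln2)/2$ |
| Scobit, power logit with exponent $\nu>0$ | $\nu(1-2^{-1/\nu})/2$ |

### 5.2. Normal regressors with an intercept

Let the first coordinate of $x$ be one and the others independent standard normal. For $d=2$ this is the design simulated in [12]. Take $\mathcal U=\{w:\ \|w\|=1,\ |w_1|\le1-c_0\}$ with $0<c_0<1$, and put $\omega^2=1-w_1^2$. For large $K$, $\omega$ is bounded away from zero on $\mathcal U^+$. So the density of $x^Tw$ is bounded, and it is bounded away from zero on $[-1,1]$.

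Given $x^Tw=t$, the variable $x^Tv$ for a unit vector $v\perp w$ is normal with mean $v_1(1-w_1t)/\omega^2$ and variance $1-v_1^2/\omega^2$. Its second moment is bounded for $|t|\le1$ and is at least $1/4$ for $|t|\le1/2$. Together with the normal tails of $x^Tv$, this gives (c2) with a constant $K$ depending on $c_0$ but not on $d$. Condition (c3) holds too.

### 5.3. Log-concave regressors

Let $x$ have a log-concave density with mean zero and identity covariance, and let the link satisfy (c1) without a shift. The two-dimensional marginal densities of $x$ are bounded below near the origin and decay exponentially, with universal constants, see Lovász and Vempala [19]. Hence (c2) holds with $\mathcal U$ equal to the whole sphere.

By Theorems 2.4 and 3.1, the minimax rate $1\wedge\{\sqrt{d/n}+(\varepsilon d/n)^{1/3}\}$ for $\kappa=0$ is then attained with $O(nd)$ operations for every $\varepsilon\le\bar\varepsilon$. For models with an intercept, Theorem 3.1 gives this only for $\varepsilon\le\varepsilon_0$. Fast computation for larger $\varepsilon$ in these models, and for $\kappa>0$, is left open.

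### 5.4. The median effective dose

Let $x=(1,\xi)^T$ satisfy (c2), where the dose $\xi$ has a continuous density $f$. The median effective dose is $\mu=-\beta_1/\beta_2$. The measure $Q_0$ puts mass $\sqrt{1+\mu^2}\,f(\mu)$ at the point $(1,\mu)^T$, and $\|\ell\|_*^3=(1+\mu^2)/f(\mu)$. Under the assumptions of Theorem 4.1, the best asymptotic accuracy for $\mu$ is therefore
$$r_n=\Big(\frac{3\,\varepsilon_nz^2}{8\,n\,\pi'(0)^2\beta_2^2f(\mu)}\Big)^{1/3}.$$
In the logistic model this equals $\big(6\varepsilon_nz^2/(n\beta_2^2f(\mu))\big)^{1/3}$.

## REFERENCES

[1] P. Awasthi, M. F. Balcan, P. M. Long: The power of localization for efficiently learning linear separators with noise. J. ACM 63 (2017), article 50.

[2] L. Birgé: Model selection via testing: an alternative to (penalized) maximum likelihood estimators. Ann. Inst. H. Poincaré Probab. Statist. 42 (2006), 273–325.

[3] S. Boucheron, G. Lugosi, P. Massart: Concentration Inequalities. Oxford University Press, 2013.

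[4] G. Chamberlain: Asymptotic efficiency in semi-parametric models with censoring. J. Econometrics 32 (1986), 189–218.

[5] G. Chandrasekaran, V. Kontonis, K. Stavropoulos, K. Tian: Learning noisy halfspaces with a margin: Massart is no harder than random. arXiv:2501.09851.

[6] M. Chen, C. Gao, Z. Ren: Robust covariance and scatter matrix estimation under Huber's contamination model. Ann. Statist. 46 (2018), 1932–1960.

[7] S. Chen, F. Koehler, A. Moitra, M. Yau: Classification under misspecification: halfspaces, generalized linear models, and connections to evolvability. arXiv:2006.04787.

[8] J. B. Copas: Binary regression models for contaminated data. J. Roy. Statist. Soc. B 50 (1988), 225–265.

[9] D. L. Donoho: Statistical estimation and optimal recovery. Ann. Statist. 22 (1994), 238–270.

[10] J. A. Hausman, J. Abrevaya, F. M. Scott-Morton: Misclassification of the dependent variable in a discrete-response setting. J. Econometrics 87 (1998), 239–269.

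[11] T. Hobza, L. Pardo, I. Vajda: Robust median estimator in logistic regression. J. Statist. Plann. Inference 138 (2008), 3822–3840.

[12] T. Hobza, L. Pardo, I. Vajda: Robust median estimator for generalized linear models with binary responses. Kybernetika 48 (2012), 768–794.

[13] J. L. Horowitz: A smoothed maximum score estimator for the binary response model. Econometrica 60 (1992), 505–531.

[14] P. J. Huber: Robust confidence limits. Z. Wahrsch. verw. Gebiete 10 (1968), 269–278.

[15] S. Kakade, A. T. Kalai, V. Kanade, O. Shamir: Efficient learning of generalized linear and single index models with isotonic regression. arXiv:1104.2018.

[16] J. Kim, D. Pollard: Cube root asymptotics. Ann. Statist. 18 (1990), 191–219.

[17] O. V. Lepski: On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. 35 (1990), 454–466.

[18] N. Liu, Y. Liu, Y. Sasaki, Y. Wan: Root-n asymptotically normal maximum score estimation. arXiv:2604.13399.

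[19] L. Lovász, S. Vempala: The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms 30 (2007), 307–358.

[20] C. F. Manski: Semiparametric analysis of discrete response: asymptotic properties of the maximum score estimator. J. Econometrics 27 (1985), 313–333.

[21] D. Mukherjee, M. Banerjee, Y. Ritov: Optimal linear discriminators for the discrete choice model in growing dimensions. Ann. Statist. 49 (2021), 3324–3357.

[22] P. J. Rousseeuw, M. Hubert: Regression depth. J. Amer. Statist. Assoc. 94 (1999), 388–402.

[23] J. Sacks, D. Ylvisaker: Linear estimation for approximately linear models. Ann. Statist. 6 (1978), 1122–1137.

[24] C. Zhang, Y. Li: Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. In: Proc. Conference on Learning Theory, 2021.
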